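# Worst-Case Sampling Error of Reflected Gradient Langevin Dynamics on Non-Convex Regions with $C^{1,\alpha}$ Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected gradient Langevin dynamics (RGLD) handles a non-convex feasible region by combining Rademacher noise with a mirror step. Sato et al. (2022) bounded its sampling bias by $O(\sqrt\eta)$, where $\eta$ is the step size, for regions with $C^4$ boundary. This work determines how far that smoothness can be lowered. Fix the dimension $d\ge2$ and the temperature. Over smooth objectives and $C^{1,\alpha}$ regions, $0<\alpha\le1$, whose norms are bounded by a sufficiently large constant, the worst-case bias of the averaged objective has order exactly $\eta^{\alpha/2}$ as $\eta\to0$. The $O(\sqrt\eta)$ bound thus needs only a Lipschitz normal. For every weaker concave modulus of continuity, it fails on a single fixed region with a linear objective. The lower bounds arise because the lattice of Rademacher steps locks onto ripples of the boundary. With Gaussian noise, we prove that the bias on $C^{1,1}$ regions is $O(\eta)$ up to logarithms.

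## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad x\in K,\tag{1}$$
where neither the function $f$ nor the compact region $K$ needs to be convex. Sato et al. (2022) approach (1) by reflected gradient Langevin dynamics (RGLD). Each iteration takes a gradient step of size $\eta$, adds Rademacher noise at inverse temperature $\beta$, and mirrors the result back into $K$. Their guarantee rests on a bound for the sampling error
$$\mathrm{Err}_N:=\mathbb E\Big[\frac1N\sum_{k=0}^{N-1}f(X_k)\Big]-\mathbb E_\pi f,$$
where $X_k$ are the iterates and $\pi\propto e^{-\beta f}$ is the Gibbs distribution on $K$. For a fixed problem and fixed $\beta$, their Lemma 3.7 gives $\mathrm{Err}_N\le C(1/(N\eta)+\sqrt\eta)$. Hence $O(\epsilon^{-3})$ iterations reach sampling error $\epsilon$.

This bound assumes a $C^4$ boundary. Sato et al. note that many applications violate the assumption, and they suggest smoothing the region. A smoothed region has large higher derivatives, so it matters which derivatives of the boundary control the error. Table 1 summarizes our answer.

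| boundary | Rademacher noise | Gaussian noise |
|---|---|---|
| $C^4$ or smoother | $O(\eta^{1/2})$, Sato et al. (2022); $O(\eta)$, Leimkuhler et al. (2023) | $O(\eta)$ at finite time for $C^5$, Bossy et al. (2004) |
| $C^{1,1}$ | $\Theta(\eta^{1/2})$, **this work** | $\tilde O(\eta)$, **this work** |
| $C^{1,\alpha}$, $\alpha<1$ | $\Theta(\eta^{\alpha/2})$, **this work** | not treated |
| $C^1$ | no rate, **this work** | not treated |

Table 1: Bias of the reflection scheme for fixed $d\ge 2$ and $\beta$. Here $\Theta$ is the worst case over the class in Section 3.1, and $\tilde O$ hides logarithms.

**Our Contributions** All results are for fixed $d\ge2$, fixed $\beta$ and small constant step sizes.

- We determine the worst-case sampling error over a class of $C^{1,\alpha}$ regions up to constants, jointly in $N$ and $\eta$ (Theorem 3.3). The iteration complexity of the plain average is $\Theta(\epsilon^{-1-2/\alpha})$. In particular, the rate $\epsilon^{-3}$ holds for $C^{1,1}$ regions and cannot be improved on that class. The worst region depends on $\eta$.
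- We show that a Lipschitz normal is the exact threshold for the $O(\sqrt\eta)$ bound, even if the constant may depend on the region (Theorem 3.4).
- We show that Gaussian noise gives first-order accuracy, up to logarithms, on $C^{1,1}$ regions (Theorem 3.5). On this class the Rademacher noise halves the order, although the two noises have the same first three moments.

**Related Works on Reflection Schemes** The closest results are those of Bossy et al. (2004) and Leimkuhler et al. (2023). The former prove weak order one for mirror reflection with Gaussian increments on $C^5$ domains. The latter prove order one with Rademacher increments on $C^4$ domains, including for time averages. Both treat more general diffusions than we do. In their smooth setting the choice of noise does not affect the order. Cattiaux et al. (2017) study invariant densities through the Gaussian scheme.

For projection in place of reflection, Costantini et al. (1998) obtain weak order $1/2$. Lamperski (2021) gives non-asymptotic bounds on convex sets, and Ni et al. (2026) give Wasserstein bounds on non-convex $C^5$ domains. Burdzy and Chen (2008) prove convergence, without a rate, of a different lattice walk on Lipschitz domains. We know of no earlier rate or lower bound for mirror reflection on $C^{1,\alpha}$ regions.

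We use the Poisson equation as in Mattingly et al. (2010), Leimkuhler et al. (2023) and Sato et al. (2022). Counting the steps near the boundary, and using overshoots as a discrete local time, follow Leimkuhler et al. (2023). Our example adapts the familiar pinning of a particle in a tilted periodic potential (Risken, 1989, Chapter 11). The pinned variable here is the position of the iterate modulo the lattice.

## 2 The Algorithm: RGLD

**Notation** We write $\sigma:=\sqrt{2\eta/\beta}$, $T:=N\eta$ and $\delta(x):=\operatorname{dist}(x,\partial K)$, and $\nu$ is the outer unit normal. Let $\mathcal P_K$ be any Borel selection of nearest points in $K$, and let $\mathcal R_K(y):=2\mathcal P_K(y)-y$. Our results hold for every selection. If $y\notin K$, $p=\mathcal P_K(y)$ and $r=|y-p|$, then
$$y=p+r\nu(p),\qquad \mathcal R_K(y)=p-r\nu(p).\tag{2}$$

**Algorithm 2.1** (RGLD; Sato et al., 2022). Starting from $X_0\in K$, set
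$$X'_{k+1}=X_k-\eta\nabla f(X_k)+\sigma\xi_{k+1},\qquad X_{k+1}=\mathcal R_K(X'_{k+1}),$$
where the $\xi_k$ are independent and uniform on $\{-1,1\}^d$.

In the *Gaussian variant*, $\xi_k\sim N(0,I_d)$, and we set $X_{k+1}=X_k$ whenever $\operatorname{dist}(X'_{k+1},K)>r_0$. Here $r_0$ is a sufficiently small constant, independent of $\eta$.

Both schemes discretize the reflected diffusion
$$dZ_t=-\nabla f(Z_t)\,dt+\sqrt{2/\beta}\,dW_t-\nu(Z_t)\,dl_t,\tag{3}$$
where $l$ is the boundary local time. Its generator is $\mathcal A=\beta^{-1}\Delta-\nabla f\cdot\nabla$, and its spectral gap is $\lambda_*$. Put $g:=f-\mathbb E_\pi f$, and let $u$ solve
$$\mathcal Au=g\ \text{ in }K,\qquad\nabla u\cdot\nu=0\ \text{ on }\partial K,\qquad\mathbb E_\pi u=0.\tag{4}$$
Let $Q$ be the transition operator of the scheme and $\mu_N:=N^{-1}\sum_{k<N}\operatorname{Law}(X_k)$, so that $\mathrm{Err}_N=\mu_N(g)$. For bounded $v$, telescoping gives
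$$\eta^{-1}\mu_N(Qv-v)=\mathcal T_N(v):=\frac{\mathbb Ev(X_N)-v(X_0)}{T}.\tag{5}$$

## 3 Convergence Analysis

We give the assumptions, state the results, and reduce the main theorem to four lemmas.

### 3.1 Assumptions

Fix $\alpha\in(0,1]$ and $L\ge1$.

**Assumption 3.1** (Conditions on $K$).

1. $K\subset B(0,L)$ is the closure of a nonempty connected open set.
2. $K=\{\rho\ge0\}$, where $\|\rho\|_{C^{1,\alpha}(\mathbb R^d)}\le L$ and $|\nabla\rho|\ge1$ on $\{\rho=0\}$.

**Assumption 3.2** (Condition on $f$). The function $f|_K$ has an extension with $\|f\|_{C^4(\mathbb R^d)}\le L$.

For $p\in\partial K$ we have $\rho(p-r\nu(p))\ge r-Lr^{1+\alpha}$. So RGLD stays in $K$ when $\eta$ is small. Unless stated otherwise, constants and the meaning of "small $\eta$" depend only on $d,\beta,\alpha,L$.

### 3.2 Main Result: Worst-Case Error of RGLD

Let $\mathcal E(\eta,N)$ be the supremum of $|\mathrm{Err}_N|$ for Algorithm 2.1 over all $K,f$ satisfying the assumptions and all $X_0\in K$.

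**Theorem 3.3** (Main Theorem). *Let $d\ge2$, $\beta>0$ and $\alpha\in(0,1]$. There is $L_0=L_0(d,\beta)$ such that, for $L\ge L_0$, all small $\eta$ and all $N\ge1$,*
$$c\min\Big\{1,\frac1{N\eta}+\eta^{\alpha/2}\Big\}\le\mathcal E(\eta,N)\le C\min\Big\{1,\frac1{N\eta}+\eta^{\alpha/2}\Big\}.$$
*The upper bound holds for every $L\ge1$.*

Thus the least $N$ for which some small step size guarantees sampling error $\epsilon$ on the whole class has order $\epsilon^{-1-2/\alpha}$.

The next result concerns one fixed region. A *modulus* is a positive, nondecreasing, concave function $m$ on $(0,\infty)$ with $m(0+)=0$.

**Theorem 3.4.** *Let $d\ge2$, $\beta>0$ and $f(x)=x_d$. Let $m$ be a modulus with $m(t)/t\to\infty$ as $t\to0$, and let $m_1(t)=o(m(t))$. There are a compact connected $C^1$ region $K$ with $|\nu(p)-\nu(p')|=O(m(|p-p'|))$ and a sequence $\sigma_n\to0$ such that RGLD with $\eta=\beta\sigma_n^2/2$ satisfies*
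$$\liminf_{N\to\infty}\mathrm{Err}_N\ge m_1(\sigma_n)\qquad\text{for all }n\text{ and all }X_0\in K.$$

Take $m_1=\sqrt{t\,m(t)}$ and combine the two theorems. The bias is $O(\sqrt\eta)$ on every region whose normal has modulus $O(m)$ **if and only if** $m(t)=O(t)$. Taking $m=t^\alpha$ shows that, for $\alpha<1$, the exponent $\alpha/2$ is optimal even for a fixed region. Every function tending to zero is $o(m)$ for some such modulus, so no rate holds for all $C^1$ regions.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2 with $\alpha=1$, the Gaussian variant satisfies, for small $\eta$, all $N\ge1$ and all $X_0\in K$,*
$$|\mathrm{Err}_N|\le C\Big(\frac1{N\eta}+\eta\log^C\frac1\eta\Big).$$

On the $C^{1,1}$ class, changing the noise therefore lowers the complexity from $\Theta(\epsilon^{-3})$ to $\tilde O(\epsilon^{-2})$.

**Remark 3.6.** The lower bounds concern the averaged objective, which is the quantity in Lemma 3.7 of Sato et al. (2022). They make no claim about the best iterate or about other algorithms. The bias persists as $N\to\infty$ from every starting point, so a burn-in does not remove it.

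### 3.3 Proof of Theorem 3.3

The upper bound uses two lemmas, proved in Appendix A under Assumptions 3.1 and 3.2.

**Lemma 3.7.** *We have $\|u\|_\infty\le C$. For small $\eta$ and all $x\in K$,*
$$|Qu(x)-u(x)-\eta g(x)|\le C\sigma^4(\sigma+\delta(x))^{\alpha-3}.$$

**Lemma 3.8.** *For small $\eta$, $T\ge1$ and $t\ge\sigma$, we have $\mu_N(\delta\le t)\le Ct$.*

Summing over dyadic layers, Lemma 3.8 gives $\mu_N((\sigma+\delta)^{\alpha-3})\le C\sigma^{\alpha-2}$. By (5) and Lemma 3.7, $|\mathrm{Err}_N|\le C/T+C\sigma^\alpha$ for $T\ge1$. We also have $|\mathrm{Err}_N|\le2L$ for all $T$. This proves the upper bound.

For the lower bound, write $x=(x',x_d)$. Fix a compact connected $C^\infty$ region $K_0$ with two properties:

- Inside $\{|x'|\le3,\ |x_d|\le3\}$, it coincides with $\{x_d\ge0\}$.
- Its boundary also contains flat pieces with normals $e_1$ and $(e_1+e_d)/\sqrt2$.

A suitable polytope with rounded edges will do. Let $D$ be the open unit ball of $\mathbb R^{d-1}$. For $\phi$ supported in $\bar D$ with $\|\phi\|_{C^1}\le1/2$, let $K[\phi]$ be $K_0$ with its flat bottom replaced by the graph $x_d=\phi(x')$. The slope bound ensures that RGLD stays in $K[\phi]$ for small $\eta$.

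Choose $\omega>0$ so that $\sin\omega x_1$ has least period $\sigma$. For $\chi\in C_c^\infty(D)$ and $a>0$, define the rippled bump
$$\phi_{a,\sigma}(x'):=a\big(\chi(x')+4\omega^{-1}\partial_1\chi(x')\sin\omega x_1\big).$$
For $\sigma\le1$, it satisfies
$$\|\phi_{a,\sigma}\|_{C^1}\le C_\chi a,\qquad|\nabla\phi_{a,\sigma}(x')-\nabla\phi_{a,\sigma}(y')|\le C_\chi a\min\{1,|x'-y'|/\sigma\}.\tag{6}$$

**Lemma 3.9.** *Let $f(x)=x_d$. Let $\phi^\circ\in C_c^\infty(D)$ satisfy $\|\phi^\circ\|_{C^1}\le1/4$ and vanish on an open ball $B\subset D$. Let $u^\circ\in C_c^\infty(\mathbb R^d)$ extend the solution of (4) on $K^\circ:=K[\phi^\circ]$. There are $\chi\in C_c^\infty(B)$ and $b,C,a_0>0$, depending only on these data and $\beta$, with the following property.*

*Let $\sigma\le a\le a_0$, and let $\psi$ be supported in $\bar D$ with $\|\psi\|_{C^1}\le a^2$. Then on $K=K[\phi^\circ+\phi_{a,\sigma}+\psi]$, for $T\ge1$ and every $X_0\in K$,*
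$$\big|\mathrm{Err}_N-ab-\mathcal T_N(u^\circ)\big|\le Ca\big(\sqrt{\sigma/a}+\sqrt a+1/T\big).\tag{7}$$

**Lemma 3.10.** *Let $K$ be the unit ball, $f(x)=|x|^2$ and $|X_0|=1$. For small $\eta$, we have $\mathrm{Err}_N\ge c\min\{1,1/T\}-C\sigma$.*

Both lemmas are proved in Appendix B. Apply Lemma 3.9 with $\phi^\circ=\psi=0$, $B=D$ and $a=A\sigma^\alpha$. Choose the constant $A\ge1$ so that $CA^{-1/2}\le b/6$.

We first check that the region lies in the class. Take a smooth defining function $\rho_0$ of $K_0$, as in Assumption 3.1, that equals $x_d$ on $\{|x'|\le2,\ |x_d|\le2\}$. Take a smooth cutoff $0\le\vartheta\le1$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Then $\rho_0-\phi_{a,\sigma}(x')\vartheta(x_d)$ defines $K$. By (6), its $C^{1,\alpha}$ norm is bounded independently of $\sigma$ and $\alpha$. So both examples belong to the class once $L\ge L_0(d,\beta)$.

Start the chain at a minimizer of $u^\circ$ over $K$, so that $\mathcal T_N(u^\circ)\ge0$. For small $\eta$ and $T\ge T_0:=\max\{1,6C/b\}$, (7) gives
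$$\mathcal E\ge ab/2\ge c\sigma^\alpha\ge c\sigma.$$
Lemma 3.10 then gives $c/T\le\mathcal E+C\sigma\le C'\mathcal E$. For $T<T_0$, Lemma 3.10 alone gives $\mathcal E\ge c$. This proves Theorem 3.3. ∎

### 3.4 Strategy for Proving Lemma 3.9

Since $\partial_1f=0$, a step without reflection changes $x_1$ by exactly $\pm\sigma$. The phase $\theta=\omega x_1$, taken modulo one period, therefore moves only at reflections. To leading order, the slope of the rippled bump in direction $e_1$ is
$$a\,\partial_1\chi(x')V(\theta),\qquad V(\theta):=1+4\cos\theta.$$
The diffusion sees the mean of $V$, which is $1$. For the chain, reflections push the phase towards a zero of $V$, and it then stays nearby. The chain thus meets the boundary mostly where $\nu_1$ nearly vanishes. It misses a tangential push of order $a$ that the diffusion receives.

We prove this with the periodic function
$$F(\theta):=7\sin\theta-\sin2\theta,\qquad F'=V\cdot(2-\cos\theta),\qquad F'V\ge V^2.\tag{8}$$
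Free steps preserve $F(\theta)$, while reflections decrease a localized version of it. Since $F$ is bounded, few reflections can occur away from the zeros of $V$.

## 4 Conclusion and Future Work

The $O(\sqrt\eta)$ sampling guarantee for RGLD extends from $C^4$ to $C^{1,1}$ boundaries, and to no weaker modulus of continuity of the normal. At that threshold it is sharp in the worst case, and Gaussian noise does better by a factor of $\sqrt\eta$ up to logarithms.

We have not tracked the dependence on $d$, $\beta$ or $\lambda_*$. We also leave open the least smoothness that gives first-order accuracy with Rademacher noise, and the order of the Gaussian variant for $\alpha<1$. Our rippled regions are non-convex, so convex regions may allow better rates.

## A Proofs of Lemmas 3.7 and 3.8

We use three standard facts.

**(F1)** The gap $\lambda_*$ is bounded below on our class (Boulkhemair and Chakib, 2007), so $u$ is bounded in $L^2$. Local boundedness and the conormal Schauder estimate (Lieberman, 1988) then give $\|u\|_{C^{1,\gamma}(K)}\le C_\gamma$ for every $\gamma\in(0,1)$ with $\gamma\le\alpha$.

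**(F2)** If $\mathcal Aw=h$ in $B(x,t)$ and $t\le1$, then for $j\le4$,
$$t^j\sup_{B(x,t/2)}|D^jw|\le C\Big(\sup|w|+t^2\sum_{i\le3}t^i\sup|D^ih|\Big).$$
See Gilbarg and Trudinger (1983, Chapter 6).

**(F3)** Whitney extension from $\partial K$ (Stein, 1970, Chapter VI) gives a function $z$ with $\|z\|_{C^{1,\alpha}}\le C$, with $z=0$ and $\nabla z=\nabla\rho$ on $\partial K$, and with $|D^2z|\le C\delta^{\alpha-1}$ off $\partial K$. If $\alpha=1$, it also gives a $C$-Lipschitz extension $n$ of $\nu$ with $|D^2n|\le C/\delta$.

Throughout, $Y:=x-\eta\nabla f(x)+\sigma\xi$. For small $\eta$ we have $|Y-x|\le\kappa\sigma$, where $\kappa:=\sqrt d+1$.

### A.1 Approximation by Harmonic Polynomials

Fact (F1) gives no bound on $D^2u$, even for $\alpha=1$. The next lemma suffices instead, because the mirror step cancels quadratic terms.

**Lemma A.1.** *There is $t_0>0$ such that, for $x\in K$ and $t\le t_0$, some harmonic polynomial $q$ of degree at most two satisfies $|\nabla q|\le C$ on $B(x,t)$ and*
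$$|u-q|+t|\nabla u-\nabla q|\le Ct^{1+\alpha}\quad\text{on }K\cap B(x,t).$$
*If $\alpha=1$, then also $|\nabla u(y)-\nabla u(x)|\le Ct\log(1/t)$ for $y\in K\cap B(x,t)$.*

*Proof.* For $\alpha<1$, take the affine Taylor polynomial and use (F1).

Let $\alpha=1$. The signed distance $s$, positive outside $K$, is $C^{1,1}$ in a collar of fixed width. On the outer part of a thin collar, set $S(y):=y-2s(y)n(y)$. This map takes values in $K$, and $\delta(Sy)$ is comparable to $\delta(y)$. By (F3),
$$DS=I-2\nabla s\nabla s^\top+O(\delta),\qquad|D^2S|\le C.$$
Extend $u$ by $\tilde u:=u\circ S$ outside $K$. The Neumann condition makes $\tilde u$ continuously differentiable across $\partial K$.

Inside $K$, $\Delta u$ is bounded by (4) and (F1). Applying (F2) to $u-u(x)$ gives $|D^2u|\le C/\delta$. Since $DS\,DS^\top=I+O(\delta)$, outside $K$ we get
$$\Delta\tilde u=\operatorname{tr}\big(DS\,DS^\top D^2u(S)\big)+\nabla u(S)\cdot\Delta S=O(1).$$
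As $\nabla\tilde u$ is continuous, $\Delta\tilde u$ has no singular part on $\partial K$. So $\Delta\tilde u$ is bounded in a fixed neighborhood of $K$.

Let $H_t$ be harmonic in $B(x,2t)$ with boundary values $\tilde u$. Then $|\tilde u-H_t|\le Ct^2$ on that ball, and $|\nabla(\tilde u-H_t)|\le Ct$ on $B(x,t)$. The difference $H_t-H_{2t}$ is harmonic and $O(t^2)$. Its second and third derivatives on $B(x,t)$ are therefore $O(1)$ and $O(1/t)$. Summing over the scales $t,2t,4t,\dots$ up to a fixed scale gives
$$|D^2H_t|\le C\log(1/t),\qquad|D^3H_t|\le C/t\qquad\text{on }B(x,t).$$
Take $q$ to be the quadratic Taylor polynomial of $H_t$ at $x$. All the claims follow. ∎

### A.2 Proof of Lemma 3.7

The bound on $\|u\|_\infty$ is part of (F1).

Suppose $\delta(x)\le2\kappa\sigma$, and take $q$ with $t=4\kappa\sigma$. If $Y\notin K$, then (2) and $\nabla u(p)\cdot\nu(p)=0$ give
$$q(\mathcal R_KY)-q(Y)=-2r\,\nabla q(p)\cdot\nu(p)=O(\sigma^{1+\alpha}).$$
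Since $q$ is a harmonic quadratic, $\mathbb Eq(Y)=q(x-\eta\nabla f(x))=q(x)+O(\eta)$. Replacing $q$ by $u$ at $x$ and at $\mathcal R_KY$ costs $O(\sigma^{1+\alpha})$. As $\eta g=O(\sigma^2)$, the claim follows.

Suppose $\delta(x)>2\kappa\sigma$, and take $q$ with $t=\min\{\delta(x),t_0\}$. Then $|D^2q|\le C/t$ and $\mathcal A(u-q)=g+\nabla f\cdot\nabla q$. By (F2), the derivatives of $u$ of orders two to four are $O(t^{\alpha-3})$ on $B(x,t/2)$. No reflection occurs. The second moment of $Y-x$ is $\sigma^2I+O(\sigma^4)$, and its third moments are $O(\sigma^4)$. Taylor expansion gives $Qu-u=\eta\mathcal Au+O(\sigma^4t^{\alpha-3})$. ∎

### A.3 Proof of Lemma 3.8

Choose a constant $t_1$ such that $|\nabla z|\ge1/2$ on $\{\delta\le t_1\}$. For $\sigma\le t\le t_1$, put $G(y):=\sqrt{y^2+t^2}$ and $v:=G\circ z$. By (F3),
$$z(Y)=z(x)+\sigma\nabla z(x)\cdot\xi+O\big(\sigma^2(\sigma+\delta(x))^{\alpha-1}\big).$$
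If $Y\notin K$, then $\delta(x)\le\kappa\sigma$, and (2) gives $z(\mathcal R_KY)=-z(Y)+O(\sigma^{1+\alpha})$. The function $G$ is even, convex and $1$-Lipschitz, with $G''\ge c/t$ on $[-Ct,Ct]$. Hence
$$Qv-v\ge c\sigma^2t^{-1}\mathbf 1_{\{\delta\le t\}}-C\sigma^2(\sigma+\delta)^{\alpha-1}.$$

Let $M:=\sup_{t\ge\sigma}\mu_N(\delta\le t)/t$, which is finite. Values $t>t_1$ contribute at most $1/t_1$. By (5) and a dyadic decomposition, for any $t_2\ge\sigma$,
$$M\le C+C\mu_N\big((\sigma+\delta)^{\alpha-1}\big)\le C+C'Mt_2^\alpha+Ct_2^{\alpha-1}.$$
Fix $t_2$ with $C't_2^\alpha\le1/2$. Then $M$ is bounded for $\sigma\le t_2$. ∎

## B Proofs of Lemmas 3.9 and 3.10

In Sections B.1–B.4, constants may depend on $\beta$ and on the fixed data of Lemma 3.9. They do not depend on $a,\sigma,\psi,N,X_0$. We use $\sigma\le a$ throughout.

### B.1 Choice of the Bump

We claim that $\partial_1^2u^\circ(\cdot,0)$ does not vanish identically on $B$. Suppose it does.

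Here $\mathcal A=\beta^{-1}\Delta-\partial_d$, so $u^\circ$ is analytic in the interior of $K^\circ$ and $\mathcal A\partial_1^2u^\circ=0$. By the Neumann condition, $\partial_1^2u^\circ$ has zero Cauchy data on $B\times\{0\}$. Its extension by zero across this piece solves the same equation and is therefore analytic. So $\partial_1^2u^\circ\equiv0$ in $K^\circ$.

On the flat piece with normal $e_1$ we have $\partial_1u^\circ=0$. Hence $\partial_1u^\circ$ vanishes on an open set, and so throughout $K^\circ$. On the flat piece with normal $(e_1+e_d)/\sqrt2$ we then get $\partial_du^\circ=0$. Since $\partial_1\partial_du^\circ=0$, the function $\partial_du^\circ$ vanishes on an open set. This contradicts $\mathcal A\partial_du^\circ=1$.

We may therefore fix $\chi\in C_c^\infty(B)$ such that
$$b:=\frac{\int_B\chi(x')\,\partial_1^2u^\circ(x',0)\,dx'}{\beta\int_{K^\circ}e^{-\beta x_d}\,dx}>0.$$
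Let $\Gamma$ be the part of the bottom of $K$ lying over $B$. At $p=(x',p_d)\in\Gamma$, the following hold up to errors $O(a^2)$:
$$p_d=a\chi,\qquad\nu_1=a\,\partial_1\chi\,V(\omega x_1),\qquad\nu_j=a\,\partial_j\chi\ \ (1<j<d),\qquad\nu_d=-1.\tag{9}$$
Off $\Gamma$, the points and normals of $\partial K$ are within $O(a^2)$ of those of $\partial K^\circ$.

### B.2 A Discrete Green Formula

Put $p_k:=\mathcal P_K(X'_k)$ and $r_k:=|X'_k-p_k|$. Define two measures on $\partial K$ by
$$\Lambda_N(h):=\frac1T\,\mathbb E\sum_{k=1}^N2r_k\,h(p_k),\qquad\Lambda(h):=\frac1\beta\int_{\partial K}h\,\pi\,dS.$$
Fix a smooth $v$. A free step changes it in conditional mean by $\eta\mathcal Av+O(\eta^2)$. By (2), a reflection changes it by $-2r\nabla v(p)\cdot\nu(p)+O(r^3)$. So (5) gives
$$\mu_N(\mathcal Av)=\Lambda_N(\nabla v\cdot\nu)+\mathcal T_N(v)+O\big(\sigma^2(1+\Lambda_N(1))\big).$$

Choose $v$ with normal derivative $1$ on $\partial K^\circ$. For small $a_0$ we have $\nabla v\cdot\nu\ge1/2$ on $\partial K$, and it follows that $\Lambda_N(1)\le C$.

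The divergence theorem gives $\mathbb E_\pi\mathcal Av=\Lambda(\nabla v\cdot\nu)$. Subtracting, we obtain for every fixed smooth $v$
$$(\mu_N-\pi)(\mathcal Av)=(\Lambda_N-\Lambda)(\nabla v\cdot\nu)+\mathcal T_N(v)+O(a^2).\tag{10}$$

### B.3 Locking of the Phase

Let $\zeta(x):=\partial_1\chi(x')\vartheta(x_d)$ and $w(x):=\zeta(x)F(\omega x_1)$, with $F$ from (8). The function $w$ is bounded uniformly in $\sigma$. A free step leaves $F(\omega x_1)$ unchanged, so
$$\mathbb Ew(Y)-w(x)=F(\omega x_1)\big(\mathbb E\zeta(Y)-\zeta(x)\big)=O(\eta).$$

For small $\sigma$, a reflection with $p\notin\Gamma$ takes place outside the support of $w$. For $p\in\Gamma$ we have $\omega\nu_1=O(a/\sigma)$. The second derivative of $w$ in direction $\nu(p)$ is thus $O(a^2/\sigma^2)$. Using $r\le\kappa\sigma$ and (9),
$$w(p-r\nu)-w(p+r\nu)=-2r\Big[a\omega\,(\partial_1\chi)^2\,(F'V)(\omega p_1)+O\big(1+a^2/\sigma\big)\Big].$$
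Apply (5) to $w$, and use $F'V\ge V^2$ and $\Lambda_N(1)\le C$. After dividing by $a\omega$, we obtain
$$\Lambda_N\big(\mathbf 1_\Gamma(\partial_1\chi)^2V^2\big)\le C(\sigma/a+a).$$
By (9) and the Cauchy–Schwarz inequality,
$$\Lambda_N(\mathbf 1_\Gamma|\nu_1|)\le Ca\big(\sqrt{\sigma/a}+\sqrt a\big).\tag{11}$$

### B.4 Completing the Proof of Lemma 3.9

Off $\Gamma$ we have $\nabla u^\circ\cdot\nu=O(a^2)$. On $\Gamma$, (9) and $\partial_du^\circ(x',0)=0$ give
$$\nabla u^\circ\cdot\nu=\nu_1\,\partial_1u^\circ(x',0)+a\,h(x')+O(a^2),$$
where
$$h(x'):=\sum_{1<j<d}\partial_j\chi(x')\,\partial_ju^\circ(x',0)-\chi(x')\,\partial_d^2u^\circ(x',0).$$
We evaluate $\Lambda_N-\Lambda$ on the two main terms.

The function $h\in C_c^\infty(B)$ is fixed. Extend it by zero to $\partial K^\circ$. Let $v$ be a smooth function with normal derivative $h$ on $\partial K^\circ$ and with $\mathcal Av$ constant in $K^\circ$; the compatibility condition determines the constant. Then $\mathcal Av$ is constant up to $O(a)$ on $K$, and $\nabla v\cdot\nu=h\mathbf 1_\Gamma+O(a)$ on $\partial K$. By (10),
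$$(\Lambda_N-\Lambda)(h\mathbf 1_\Gamma)=O(a+1/T).$$

For the term containing $\nu_1$, (11) bounds the contribution of $\Lambda_N$. To compute that of $\Lambda$, note that on $\Gamma$
$$\nu_1\,dS=\partial_1(\phi_{a,\sigma}+\psi)\,dx',\qquad\pi=\Big(\int_{K^\circ}e^{-\beta x_d}dx\Big)^{-1}+O(a).$$
Integrating by parts and using $\phi_{a,\sigma}=a\chi+O(a^2)$, we get
$$\Lambda\big(\mathbf 1_\Gamma\,\nu_1\,\partial_1u^\circ(x',0)\big)=-ab+O(a^2).$$

Finally, $\mathcal Au^\circ-f$ is smooth and is constant on $K^\circ$. Every point of $K$ is within $O(a)$ of $K^\circ$, so this function is constant up to $O(a^2)$ on $K$. For $v=u^\circ$, the left side of (10) therefore equals $\mathrm{Err}_N+O(a^2)$. Inserting the estimates above proves (7). ∎

### B.5 Proof of Lemma 3.10

The solution $u$ is smooth and radial, with
$$(r^{d-1}e^{-\beta r^2}u')'=\beta r^{d-1}e^{-\beta r^2}g.$$
Since $g$ is increasing with mean zero, $u'<0$ on $(0,1)$. So $u$ is minimal exactly on $\partial K$, where $g>0$. By compactness, $g\ge c-C(u-\min u)$ on $K$.

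Taylor expansion and the Neumann condition give $Qu-u=\eta g+O(\sigma^3)$. For small $\eta$, the numbers $y_k:=\mathbb Eu(X_k)-\min u$ thus satisfy
$$y_0=0,\qquad y_{k+1}\ge(1-C\eta)y_k+c\eta/2.$$
Hence $y_N\ge c'\min\{1,T\}$. By (5), $\mathrm{Err}_N=y_N/T+O(\sigma)$. ∎

## C Proof of Theorem 3.4

Fix disjoint open balls $B_1,B_2,\ldots\subset D$. We construct $\phi_n\in C_c^\infty(B_n)$ by induction.

At stage $n$, apply Lemma 3.9 with $\phi^\circ=\sum_{j<n}\phi_j$ and $B=B_n$. This gives $\chi_n$ and $b_n>0$. Choose $c_n>0$ with $C_{\chi_n}c_n\le2^{-n}$, where $C_{\chi_n}$ is the constant in (6). Set
$$a_n:=c_nm(\sigma_n),\qquad\phi_n:=\phi_{a_n,\sigma_n}.$$
As $\sigma_n\to0$, both $a_n$ and $\sigma_n/a_n$ tend to zero. We can therefore choose $\sigma_n\le1/n$ so that:

1. Lemma 3.9 applies, and $C(\sqrt{\sigma_n/a_n}+\sqrt{a_n})\le b_n/2$ in (7).
2. $m_1(\sigma_n)\le a_nb_n/2$.
3. $\|\phi_n\|_{C^1}\le2^{-n-2}\min\{1,a_1^2,\dots,a_{n-1}^2\}$.

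Condition 3 keeps the $C^1$ norms of the partial sums below $1/4$, so the induction continues.

Put $\phi:=\sum_n\phi_n$ and $K:=K[\phi]$. Since $m$ is a modulus, $m(\sigma_n)\min\{1,t/\sigma_n\}\le m(t)$. By (6), $\nabla\phi$ has modulus of continuity $m$, so $\nu$ has modulus $O(m)$.

For each $n$, the tail $\psi=\sum_{j>n}\phi_j$ satisfies $\|\psi\|_{C^1}\le a_n^2$. Thus (7) holds on $K$ with $\sigma=\sigma_n$. Letting $N\to\infty$ gives $\liminf_N\mathrm{Err}_N\ge a_nb_n/2\ge m_1(\sigma_n)$. ∎

## D Proof of Theorem 3.5

We may assume $T\ge1$. Replacing $(f,\eta)$ by $(\beta f,\eta/\beta)$, we may also assume $\beta=1$. We write $A\lesssim A'$ for $|A|\le C\log^C(1/\sigma)A'$. A quantity is *negligible* if it is smaller than every power of $\sigma$. In particular, the event $|\xi|>\log(1/\sigma)$ has negligible probability.

The diffusion (3) is well defined on $C^{1,1}$ regions (Saisho, 1987). Its semigroup $P_t$ is the Neumann semigroup of $\mathcal A$. For $0<t\le1$, we use the standard estimates
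$$P_t(x,dy)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}dy,\qquad\operatorname{Lip}(P_th)\le Ct^{-1/2}\|h\|_\infty.\tag{12}$$
For the first, see Gyrya and Saloff-Coste (2011). The second is the parabolic conormal gradient estimate (Lieberman, 1987) at scale $\sqrt t$.

### D.1 The One-Step Error

Let $\hat u$ be a bounded Lipschitz function on $\mathbb R^d$ that equals $u\circ\mathcal R_K$ within distance $r_0$ of $K$. Almost everywhere in the outer collar, $D\mathcal R_K=I-2\nabla s\nabla s^\top+O(\delta)$. The Neumann condition and Lemma A.1 then give, for small $h$,
$$|\nabla\hat u(y)-\nabla u(x)|\le Ch\log(1/h)\qquad\text{for }x\in K\text{ and a.e. }y\in B(x,h).\tag{13}$$

Let $G_t$ be the density of $N(0,2tI)$. Put $U_t:=G_t*\hat u$ and $x_t:=x-t\nabla f(x)$, and define on $K$
$$e(x):=\frac{U_\eta(x_\eta)-u(x)}\eta-g(x).$$
The difference between $U_\eta(x_\eta)$ and $Qu(x)$ is negligible. So (5) gives $\mathrm{Err}_N=\mathcal T_N(u)-\mu_N(e)$ up to a negligible term. It suffices to prove $\mu_N(e)\lesssim\sigma^2+\sigma/T$.

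We have three preliminary bounds:
$$e\lesssim\sigma^2(\sigma+\delta)^{-2},\qquad\operatorname{Lip}(e)\lesssim\sigma^{-1},\qquad\mu_N(\delta\le t)\le Ct\quad(t\ge\sigma).\tag{14}$$

- For the first, repeat Section A.2 with $\kappa=1+\log(1/\sigma)$, conditioning on $|\xi|\le\log(1/\sigma)$. The conditioned noise is symmetric and isotropic, and its covariance differs negligibly from $I$.
- The second follows by differentiating $e$ and using (13).
- For the third, repeat Section A.3 with $\alpha=1$. The remainders become $O(\sigma^2(1+|\xi|^2))$, and the lower bound on $G''$ is needed only on the event $|\xi|\le1$.

### D.2 Cancellation under the Gibbs Distribution

We show that
$$\mathbb E_\pi e\lesssim\sigma^2.\tag{15}$$
Let $\Phi(t):=\int_KU_t(x_t)\pi(x)\,dx$, so that $\eta\,\mathbb E_\pi e=\Phi(\eta)-\Phi(0)$. It suffices to prove $\Phi'(t)=\tilde O(t)$, where $\tilde O$ hides powers of $\log(1/t)$.

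By (13), $D^2U_t=\tilde O(1)$ within distance $O(t)$ of $K$. We use $\partial_tU_t=\Delta U_t$, $\nabla\pi=-\pi\nabla f$ and the divergence theorem to get
$$\Phi'(t)=\int_K\operatorname{div}_x\big[\pi(x)\,(\nabla U_t)(x_t)\big]dx+\tilde O(t)=\int_{\partial K}\pi(p)\,\nu(p)\cdot\nabla U_t(p)\,dS(p)+\tilde O(t).$$

In $\nabla U_t(p)=\int G_t(y-p)\nabla\hat u(y)\,dy$, substitute $y=p'+s\nu(p')$ with $p'\in\partial K$. We may restrict to $|s|,|p-p'|\le\sqrt t\log(1/t)$. There the Jacobian is $1+O(|s|)$, and
$$|y-p|^2=|p-p'|^2+s^2+\tilde O(t^{3/2}).$$
Also $\nu(p)\cdot\nabla\hat u(y)=\tilde O(\sqrt t)$ by (13). At cost $\tilde O(t)$, we may therefore replace the weight by $(4\pi t)^{-d/2}e^{-(|p-p'|^2+s^2)/(4t)}$, where $\pi$ in the prefactor is the usual constant. This weight is even in $s$ and symmetric in $p,p'$.

Write $\nu(p)=\nu(p')+(\nu(p)-\nu(p'))$. The function $\hat u$ is even along each normal line, so $\nu(p')\cdot\nabla\hat u(y)$ is odd in $s$ and integrates to zero. By (13) and the Neumann condition, the remaining part equals $\nu(p)\cdot\nabla u(p')+\tilde O(t)$. Hence
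$$\Phi'(t)=\iint k_t(p,p')\,\pi(p)\,\nu(p)\cdot\nabla u(p')\,dS(p)\,dS(p')+\tilde O(t).$$
Here $k_t\ge0$ is symmetric, has bounded total mass, and is supported on $|p-p'|=\tilde O(\sqrt t)$.

Now symmetrize in $p,p'$. By the Neumann condition,
$$\begin{aligned}&\pi(p)\,\nu(p)\cdot\nabla u(p')+\pi(p')\,\nu(p')\cdot\nabla u(p)\\&\qquad=-\big(\nu(p)-\nu(p')\big)\cdot\big(\pi(p')\nabla u(p)-\pi(p)\nabla u(p')\big).\end{aligned}$$
Each factor on the right is $\tilde O(\sqrt t)$. This proves (15).

### D.3 Comparison of One Step with the Diffusion

Let $\ell:=\sigma\log(1/\sigma)$, and let $\mathcal W_1$ be the $1$-Wasserstein distance. We claim that
$$\mathcal W_1\big(Q(x,\cdot),P_\eta(x,\cdot)\big)\lesssim\sigma^3+\sigma^2\mathbf 1_{\{\delta(x)\le2\ell\}}.\tag{16}$$
Put $B_t:=\sqrt2W_t$ and $\sigma\xi=B_\eta$. We discard the event $\sup_{t\le\eta}|B_t|>\ell$, whose contribution is negligible.

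If $\delta(x)>2\ell$, neither process reflects. Their endpoints differ by at most $\int_0^\eta|\nabla f(Z_t)-\nabla f(x)|\,dt\lesssim\sigma^3$.

If $\delta(x)\le2\ell$, let $p$ be the boundary point nearest to $x$, and let $H:=\{y:(y-p)\cdot\nu(p)\le0\}$. For $t\le\eta$, until $|Z_t-x|$ or $l_t$ reaches $4\ell$, we have
$$Z_t=x+B_t-\nu(p)l_t+O(\ell^2),\qquad\delta(Z_t)=\delta(x)-B_t\cdot\nu(p)+l_t+O(\ell^2).$$
The local time grows only when $\delta(Z_t)=0$. Skorokhod's one-dimensional formula therefore gives
$$l_t=\max_{t'\le t}\big(B_{t'}\cdot\nu(p)-\delta(x)\big)_++O(\ell^2).$$
In particular, the level $4\ell$ is not reached by time $\eta$. So $Z_\eta$ is within $O(\ell^2)$ of Brownian motion reflected in $H$, whose law at time $\eta$ is that of $\mathcal R_H(x+B_\eta)$. Since $\partial K$ is $C^{1,1}$, we also have $\mathcal R_K(Y)=\mathcal R_H(x+B_\eta)+O(\ell^2)$. This proves (16).

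### D.4 Completing the Proof of Theorem 3.5

By (12), $P_t\mathbf 1_{\{\delta\le h\}}\le Ch/\sqrt t$ for $t\le1$. Summing over dyadic layers with (14), and then using $P_t=P_{t/2}P_{t/2}$, we get
$$\|P_te\|_\infty\lesssim\sigma/\sqrt t,\qquad\operatorname{Lip}(P_te)\lesssim\sigma/t\qquad(0<t\le1).$$
For $t\ge1$, (12) and the spectral gap show that the supremum norm and Lipschitz constant of $P_t(e-\mathbb E_\pi e)$ are both $\lesssim\sigma\exp(-\lambda_*t)$.

Define $v:=\sum_{j\ge0}P_{j\eta}(e-\mathbb E_\pi e)$. Summing these bounds, with (14) for the term $j=0$, gives
$$v-P_\eta v=e-\mathbb E_\pi e,\qquad\|v\|_\infty+\operatorname{Lip}(v)\lesssim\sigma^{-1}.$$
Therefore, by (5), (14) and (16),
$$\begin{aligned}\mu_N(e)-\mathbb E_\pi e&=\mu_N(v-Qv)+\mu_N(Qv-P_\eta v)\\&\lesssim\frac1{N\sigma}+\frac{\sigma^3+\sigma^2\mu_N(\delta\le2\ell)}\sigma\lesssim\frac\sigma T+\sigma^2.\end{aligned}$$
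Together with (15), this gives $\mu_N(e)\lesssim\sigma^2+\sigma/T$ and proves the theorem. ∎
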